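# Minimax estimation of the shape functions and Osgood's condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiménez-Gamero and Pardo-Fernández (Stat Pap, 2023) studied a kernel estimator of the right shape function $R$ under moment conditions and regularity of the density. This paper determines how well $R$ can be estimated when the density is positive almost everywhere on its support, an interval, and regularity is required of $R$ alone. For every concave, strictly increasing modulus of continuity $\omega$ of $R'$, we find the minimax risk up to constants. One estimator, with no smoothing parameter, attains it in the supremum norm for all such $\omega$. Uniformly consistent estimation is possible if and only if Osgood's condition $\int_0^1 dx/\omega(x)=\infty$ holds. We also find the minimax rate on every Hölder ball of shape functions, of smoothness $\beta$ and radius $M$. If $\beta<2$, no estimator is uniformly consistent. If $\beta\ge2$, the rate is $n^{-1/2}$ for $M<2$, $(\log n/n)^{1/2}$ for $M=2$, and $n^{-(\beta-2+1/M)/(2\beta-3)}$ for $M>2$. Thus the exponent depends on the radius of the ball.

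**Keywords** Shape functions · Minimax risk · Osgood's condition · Quadratic functionals · Adaptive estimation

## 1 Introduction

Arriaza et al. (2019) proposed to describe the form of a distribution by two curves that do not depend on its location or scale. If $X$ has distribution function $F$ and density $f$, its right shape function is

$$
R(u)=R_X(u)=\int\{x-F^{-1}(u)\}^+f^2(x)\,dx,\qquad u\in(0,1),
$$

extended to the endpoints by taking limits. The left shape function equals $R_{-X}(1-u)$, so it suffices to treat $R$. These curves measure tail weight, and $S=R_X-R_{-X}$ measures asymmetry.

With a view to inference about shape, Jiménez-Gamero and Pardo-Fernández (2023) estimated $R$ from a random sample $X_1,\dots,X_n$ by

$$
R_n(u)=\frac1{n^2\hat b}\sum_{i,j=1}^n\{X_i-F_n^{-1}(u)\}^+K\Big(\frac{X_i-X_j}{\hat b}\Big),
\tag{1}
$$

where $F_n$ is the empirical distribution function, $K$ is a kernel and $\hat b$ is a bandwidth. They gave consistency results and limit laws for a fixed distribution with a bounded, regular density and one or two finite moments. The optimal choice of the bandwidth was left open.

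Behind that question lies a more basic one: when can the shape function be learned from data, and how accurately? Moment conditions are not well suited to it. The Pareto law $F(x)=1-x^{-1/\xi}$, $x\ge1$, has the very regular shape function

$$
R(u)=\frac{(1-u)^2}{2(2+\xi)}
\tag{2}
$$

however heavy its tail is. We therefore impose regularity on the curve to be estimated.

The answer differs from the familiar one for quadratic functionals. For $\int f^2$ and densities of smoothness $s$, the classical rate is $n^{-\min\{1/2,\,4s/(4s+1)\}}$ (Bickel and Ritov 1988; Laurent 1996; Giné and Nickl 2008). Without regularity, only one-sided inference is possible (Donoho 1988). Goldenshluger and Lepski (2020) found rates ranging from the parametric one to inconsistency for norms of possibly unbounded densities. In these results the radius of the smoothness ball affects only constants. For the shape function, consistency depends on the integral that Osgood (1898) introduced to study uniqueness for differential equations, and the radius affects the exponent. To our knowledge, neither minimax lower bounds nor uniform risk bounds were available for $R$.

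Our main estimator is defined as follows. Let $n\ge4$ and $N=\lfloor n/2\rfloor$. Let $V_1>\dots>V_N$ be $X_1,\dots,X_N$ in decreasing order, and let $N_j$ count the observations among $X_{N+1},\dots,X_{2N}$ that fall in $[V_{j+1},V_j)$. With $k(t)=\max\{1,\lceil Nt\rceil\}$, put

$$
\hat R_n(u)=\sum_{j=1}^{k-1}\frac{N_j(N_j-1)}{N(N-1)}\,\frac{V_{j+1}-V_k}{V_j-V_{j+1}},\qquad k=k(1-u).
\tag{3}
$$

This is a nonincreasing, location-scale invariant step function. Averaging it over permutations of the sample removes the arbitrary split and does not increase its risk. The counts $N_j$ go back to the two-sample test of Dixon (1940). Estimating a projected quadratic functional by a U-statistic is the device of Laurent (1996), applied here to a random partition.

Section 2 finds the minimax risk for an arbitrary concave modulus of continuity of $R'$, and Sect. 3 covers the whole Hölder scale. Section 4 gives consequences for root-$n$ estimation, bandwidth choice and testing. Section 5 lists open questions, and Sect. 6 contains the proofs.

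Throughout, limits are taken as $n\to\infty$, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity for large $n$. For a class $\mathcal G$ of distributions, let

$$
\mathcal E_n(\mathcal G)=\inf_{\tilde R}\sup_{F\in\mathcal G}\mathbb E\|\tilde R-R\|_\infty,\qquad
\mathcal E_n(\mathcal G,u)=\inf_{\tilde R}\sup_{F\in\mathcal G}\mathbb E|\tilde R(u)-R(u)|,
$$

where the infima run over all estimators. All distributions and moduli are taken to satisfy the following assumptions.

**Assumption 1** The density $f$ is positive almost everywhere on an interval and vanishes outside it, and $R(u)<\infty$ for $u\in(0,1)$.

**Assumption 2** The modulus $\omega:[0,1]\to[0,\infty)$ is continuous, concave and strictly increasing, with $\omega(0)=0$.

## 2 Minimax risk

Under Assumption 1, $R$ is locally absolutely continuous. Let $\mathcal F(\omega)$ be the class of distributions such that, outside a null set,

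$$
|R'(v)-R'(u)|\le\omega(v-u),\qquad 0<u<v<1.
$$

Let $\mathcal F^+(\omega)$ be the larger class obtained by deleting the absolute value. Each of these classes contains all Pareto laws with $\xi$ large enough. Define

$$
m(x)=\exp\Big\{-\int_{\min(x,1)}^1\frac{dv}{\omega(v)}\Big\},\qquad
\rho_n(\omega)=\Big\{\frac1n\int_{1/n}^\infty\frac{m^2(x)}{x^2}\,dx\Big\}^{1/2}.
$$

The next theorem shows that $\rho_n(\omega)$ is the minimax rate on both classes, and that (3) attains it without knowledge of $\omega$.

**Theorem 1** *Suppose that $\omega$ satisfies Assumption 2.*

*(a) There is a constant $C$, depending only on $\omega$, such that*

$$
\sup_{F\in\mathcal F^+(\omega)}\mathbb E\|\hat R_n-R\|_\infty\le C\rho_n(\omega),\qquad n\ge4.
$$

*(b) For each $u\in[0,1)$ there is $c>0$ such that $\mathcal E_n(\mathcal F(\omega),u)\ge c\rho_n(\omega)$ for all large $n$.*

Since $\rho_n^2(\omega)=\int_1^\infty m^2(v/n)v^{-2}dv$, we have

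$$
\max\{n^{-1/2},m(1/n)\}\le\rho_n(\omega)\le1,\qquad \rho_n(\omega)\to m(0+).
\tag{4}
$$

This identifies the exact boundary of consistent estimation.

**Corollary 1** *Suppose that $\omega$ satisfies Assumption 2. Then $\mathcal E_n(\mathcal F(\omega))\to0$ if and only if*

$$
\int_0^1\frac{dx}{\omega(x)}=\infty.
$$

*The same holds for $\mathcal F^+(\omega)$, and for the risk at any fixed $u\in[0,1)$.*

**Table 1** Minimax rates for some moduli

| $\omega(x)$ | Order of $\rho_n(\omega)$ |
|---|---|
| $Mx$, $M<2$ | $n^{-1/2}$ |
| $2x$ | $(\log n/n)^{1/2}$ |
| $Mx$, $M>2$ | $n^{-1/M}$ |
| $Mx\log(e/x)$ | $(\log n)^{-1/M}$ |
| $Mx^s$, $0<s<1$ | $1$ |

The function $m$ has a simple meaning. Suppose that Osgood's condition holds and $-R'(1-t)=\omega(t)$. Then $m(t)$ is the proportion of $\int f^2$ carried by the right tail of probability $t$. A sample of size $n$ says little about the tail of probability $1/n$, which accounts for the term $m(1/n)$ in (4). When Osgood's condition fails, sets of arbitrarily small probability can carry a fixed proportion of $\int f^2$.

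Large values of $R''$ are harmful only where $R'$ is close to zero, as the next result shows.

**Theorem 2** *Suppose that $R'$ is locally absolutely continuous and that $R''\le M+A|R'|$ almost everywhere, for some $M<2$ and $A\ge0$. Then $\mathbb E\|\hat R_n-R\|_\infty\le Cn^{-1/2}$ for $n\ge4$, where $C$ depends only on $M$ and $A$.*

**Remark 1** The hypotheses of Theorems 1(a) and 2 force the support to be bounded from below. They can be localized. If they are imposed only on $(u_0,1)$, and $u_1>u_0$, then $\sup_{u\ge u_1}|\hat R_n(u)-R(u)|$ has the stated order in probability, uniformly over the class (see Remark 2). For a differentiable density,

$$
R''(u)=1+|R'(u)|\,(f'/f^2)(F^{-1}(u)).
$$

Hence the normal, logistic and Cauchy laws satisfy the localized hypothesis of Theorem 2, with $M=1$, for every $u_0>0$.

## 3 Hölder balls

For $\beta,M>0$ and $r=\lceil\beta\rceil-1$, let $\mathcal H(\beta,M)$ be the class of distributions whose shape function has $r$ continuous derivatives on $[0,1]$ and satisfies

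$$
\max_{0\le j\le r}\|R^{(j)}\|_\infty\le M,\qquad |R^{(r)}(u)-R^{(r)}(v)|\le M|u-v|^{\beta-r}.
$$

Theorem 1 settles the case $\beta\le2$. One might expect enough additional smoothness to restore the parametric rate. When $M\ge2$, no finite smoothness does so.

**Theorem 3** *Let $\beta,M>0$ and $u\in[0,1)$. Then*

$$
\mathcal E_n(\mathcal H(\beta,M))\asymp\mathcal E_n(\mathcal H(\beta,M),u)\asymp
\begin{cases}
1,&\beta<2,\\
n^{-1/2},&\beta\ge2,\ M<2,\\
(\log n/n)^{1/2},&\beta\ge2,\ M=2,\\
n^{-\frac{\beta-2+1/M}{2\beta-3}},&\beta\ge2,\ M>2.
\end{cases}
$$

The critical radius can be seen in an example. For $M>1$, the density proportional to $|x|^{-(M-1)/(2M-1)}$ on $(-1,0)$ has $R(u)=M(1-u)^2/2$. The linear expansion in Theorem 6 of Jiménez-Gamero and Pardo-Fernández (2023) involves $\{X-F^{-1}(u)\}^+f(X)$. For this density, that variable has finite variance exactly when $M<2$. If $3/2<M<2$, the density is unbounded and has Sobolev smoothness below $1/4$, so the root-$n$ rate is not covered by the classical theory recalled above.

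For $\beta\ge2$, the estimator (3) attains the rate of Theorem 3 whenever $\beta=2$ or $M\le2$. In the remaining case we fit a finite-dimensional model to a tail of probability $n^{-1/(2\beta-3)}$ and apply (3) to the rest of the sample. Splicing a fitted tail to an empirical centre is an idea used by Peng (2001) for heavy-tailed means. The size of the fitted tail is the one familiar from Hall and Welsh (1984).

## 4 Some applications

### 4.1 Estimation of $R$ and $S$

The one-sided classes include a classical shape-constrained model.

**Corollary 2** *There is an absolute constant $C$ such that $\mathbb E\|\hat R_n-R\|_\infty\le Cn^{-1/2}$ for all $n\ge4$ and every density that is nonincreasing on its support, an interval.*

The closest result we know is that of Mukherjee and Sen (2019). They obtain root-$n$ limit laws for integral functionals of a fixed nonincreasing density that is bounded and satisfies a tail condition. Corollary 2 gives no limit law, but it is uniform over the entire model and needs neither condition.

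If the laws of $X$ and $-X$ both lie in $\mathcal F^+(\omega)$, applying (3) to the sample and to its reflection estimates $S$ with risk $O(\rho_n(\omega))$.

### 4.2 The choice of the bandwidth

On the classes considered here, the estimator (1) cannot be repaired by choosing its bandwidth.

**Proposition 1** *Suppose that $X$ has the Pareto law with $\xi>2$, and that $K$ is bounded and nonnegative with $K(0)>0$. Then, for every data-dependent bandwidth $\hat b>0$ and all $0<u<v<1$, the ratio $R_n(u)/R_n(v)$ tends to $1$ in probability. Consequently, each class $\mathcal F(\omega)$ and $\mathcal H(\beta,M)$ contains a law at which $R_n$ is inconsistent in the supremum norm.*

These laws have no mean, so the proposition does not conflict with the known results for (1).

### 4.3 Confidence bands and testing equality of shape

**Corollary 3** *Suppose that $\omega$ satisfies Assumption 2, and let $C$ be the constant in Theorem 1(a).*

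*(a) Let $0<\alpha<1/4$. The band $\hat R_n\pm C\rho_n(\omega)/\alpha$ has coverage at least $1-\alpha$ on $\mathcal F^+(\omega)$ for every $n\ge4$. For any band with this coverage on $\mathcal F(\omega)$, the worst-case expected width at each $u\in[0,1)$ is at least of order $\rho_n(\omega)$.*

*(b) Given independent samples of size $n$ from the laws of $X$ and $Y$, both in $\mathcal F(\omega)$, consider testing that they belong to the same location-scale family against $\|R_X-R_Y\|_\infty\ge\Lambda\rho_n(\omega)$. There is a test whose two error probabilities are at most $4C/\Lambda$. If $\Lambda$ is small enough and $n$ is large, the two maximal error probabilities of any test add up to at least $1/2$.*

## 5 Conclusions and further research

For concave moduli of continuity of $R'$, Osgood's condition decides whether the shape function can be estimated uniformly, and a single estimator attains all the corresponding minimax rates. On Hölder balls, the parametric rate is available exactly when $\beta\ge2$ and $M<2$.

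Our results determine rates, not sharp constants, and we report no numerical study. The estimator used when $\beta>2$ and $M>2$ depends on these parameters, and the cost of adapting to $\beta$ is unknown. Matching lower bounds for $S$, and optimal separation rates for testing fit to one given family, also remain open.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the class and, in lower bounds, on $u$, but not on $n$ or on the member of the class.

It is convenient to work with $t=1-u$. Let $Q(t)=-F^{-1}(1-t)$ be the quantile function of $-X$. By Assumption 1 it is locally absolutely continuous. Put

$$
q=Q',\qquad h=1/q,\qquad \mu(t)=\int_0^th,\qquad \ell=q\mu .
$$

Since $h(t)=f(F^{-1}(1-t))$ almost everywhere, Tonelli's theorem gives

$$
R(1-t)=\int_0^t\{Q(t)-Q(s)\}h(s)\,ds=\int_0^t\ell,\qquad(\log\mu)'=1/\ell .
\tag{5}
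$$

In particular, $\mu$ is finite on $(0,1)$. Null sets are ignored from now on. Membership in $\mathcal F^+(\omega)$ means that

$$
\ell(t)\le\ell(s)+\omega(t-s),\qquad s<t.
\tag{6}
$$

As $\mu(0)=0$, the function $1/\ell$ is not integrable at zero. Thus $\liminf_{s\downarrow0}\ell(s)=0$, and (6) implies $\ell\le\omega$.

Write $-V_j=Q(T_j)$, where $T_1<\dots<T_N$ are uniform order statistics. For $1\le j<N$ let

$$
I_j=(T_j,T_{j+1}],\quad D_j=T_{j+1}-T_j,\quad \Delta_j=\int_{I_j}q,\quad
\hat a_j=\frac{N_j(N_j-1)}{N(N-1)\Delta_j},\quad a_j=\frac{D_j^2}{\Delta_j}.
$$

Given $T=(T_1,\dots,T_N)$, the mean of $\hat a_j$ is $a_j$. By the Cauchy–Schwarz inequality,

$$
a_j\le\int_{I_j}h.
\tag{7}
$$

Two given uniform observations at distance $y$ are neighbours with probability $(1-y)^{N-2}$. Hence, for $\phi\ge0$,

$$
\mathbb E\sum_{j<N}\phi(T_j,D_j)=\iint_{x,y>0,\ x+y<1}\phi(x,y)\,N(N-1)(1-y)^{N-2}\,dx\,dy.
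\tag{8}
$$

Finally, $\sup_t|T_{k(t)}-t|$ is the Kolmogorov statistic, which exceeds $x$ with probability at most $2e^{-2Nx^2}$ (Massart 1990). Therefore

$$
\mathbb E\sup_t|T_{k(t)}-t|\le2N^{-1/2}.
\tag{9}
$$

**Lemma 1** *Let $J$ be a set of indices determined by $T$. Let $g_1,g_2\ge0$ be nonrandom functions on $(0,1)$ such that $h\le g_1+g_2$ on $\bigcup_{j\in J}I_j$. Then*

$$
\mathbb E\Big|\sum_{j\in J}(\hat a_j-a_j)\Big|\le2\|g_1\|_1+(8/N)^{1/2}\|g_2\|_2 .
$$

**Proof** By (7), we can write $a_j=a_j'+a_j''$, with $0\le a_j'\le\int_{I_j}g_1$ and $0\le a_j''\le\int_{I_j}g_2$ determined by $T$. The sum $\sum_Ja_j'(\hat a_j/a_j-1)$ has mean absolute value at most $2\|g_1\|_1$.

Given $T$, the sum $\sum_Ja_j''\hat a_j/a_j$ is a U-statistic in $N$ uniform variables, with kernel $\sum_Ja_j''D_j^{-2}\mathbf 1\{x,y\in I_j\}$. Its conditional variance is at most

$$
\frac4N\sum_J\frac{(a_j'')^2}{D_j}+\frac2{N(N-1)}\sum_J\frac{(a_j'')^2}{D_j^2}.
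$$

We have $(a_j'')^2\le D_j\int_{I_j}g_2^2$, and (8) gives $\mathbb E\sum_{j<N}\mathbf 1\{s\in I_j\}/D_j\le N$ for each $s$. The expected conditional variance is therefore at most $\{4/N+2/(N-1)\}\|g_2\|_2^2\le8\|g_2\|_2^2/N$. □

For $0\le s\le t<1$, define the conditional bias

$$
B(s,t)=\mu(t)-\mu(s)-\sum_{I_j\subset(s,t]}a_j .
$$

By (7), $B(s,t)\ge0$, and $B(T_k,t)\le B(s,t)$ whenever $s\le T_k\le t$. Put $\eta=\max\{1/N,\omega(1/N)\}$.

**Lemma 2** *If $F\in\mathcal F^+(\omega)$, then*

$$
\mathbb EB(s,t)\le2\int_s^t\min(1,\eta/\ell)\,h+8\eta h(t).
$$

**Proof** Since $q=\ell/\mu$, (6) gives $\Delta_j\le D_j\{\ell(T_j)+\omega(D_j)\}/\mu(T_j)$. Thus

$$
a_j\ge D_jh(T_j)\big[1-\min\{1,\omega(D_j)/\ell(T_j)\}\big].
$$

Let $Z$ have the beta density $N(N-1)y(1-y)^{N-2}$. By (8),

$$
\mathbb EB(s,t)\le\int_s^th(x)\,\mathbb E\min\{1,\omega(Z)/\ell(x)\}\,dx+\mathbb E\{\mu(t)-\mu((t-Z)^+)\}.
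$$

Here $\mathbb EZ=2/(N+1)\le2\eta$, and $\mathbb E\omega(Z)\le2\eta$ by concavity. It remains to check that

$$
\mu(t)-\mu((t-y)^+)\le2h(t)\{y+\omega(y)\}.
$$

If $\omega(y)\ge\ell(t)/2$, this follows from $\mu(t)=h(t)\ell(t)$. Otherwise, (6) gives $\ell\ge\ell(t)/2$ on $((t-y)^+,t)$, so $h\le2h(t)$ on that interval. □

For a bounded nondecreasing function $p:(0,\infty)\to(0,\infty)$, let

$$
\Psi_p(x)=\Big\{x\int_x^\infty p^2(v)v^{-2}dv\Big\}^{1/2}.
$$

Then $\Psi_p\ge p$, and $\rho_n(\omega)=\Psi_m(1/n)$.

**Lemma 3** *Suppose that $F\in\mathcal F^+(\omega)$ and that, for some constant $L$,*

$$
\frac{\mu(s)}{p(\ell(s))}\le L\frac{\mu(t)}{p(\ell(t))},\qquad \ell(t)\le Lp(\ell(t)),\qquad 0<s<t<1.
\tag{10}
$$

*Then $\mathbb E\|\hat R_n-R\|_\infty\le7L^2\Psi_p(\eta)+8\eta+2\omega(1)N^{-1/2}$.*

**Proof** Let $\hat\mu(t)=\sum_{I_j\subset(0,t]}\hat a_j$. Definition (3) says that $\hat R_n(1-t)=\int_0^{T_{k(t)}}q\hat\mu$. By (5),

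$$
\|\hat R_n-R\|_\infty\le\int_0^1q\,|\hat\mu-\mu|+\omega(1)\sup_t|T_{k(t)}-t|.
\tag{11}
$$

Fix $t$, and put $\kappa=L\mu(t)/p(\ell(t))$ and $E_x=\{s<t:\ell(s)\le x\}$. By (10), $\mu\le\kappa p(x)$ on $E_x$. Since $h=\mu'$, it follows that

$$
\int_{E_x}h\le\kappa p(x),\qquad\int_{E_x}\mu h\le\kappa^2p^2(x).
$$

We integrate these bounds using $1/\max(\ell,\eta)=\int_\eta^\infty\mathbf 1\{\ell\le x\}x^{-2}dx$. With the Cauchy–Schwarz inequality for the first one, we obtain

$$
\int_0^t\min(1,\eta/\ell)h\le\kappa\Psi_p(\eta),\qquad
\eta\int_0^t\frac{\mu h}{\max(\ell,\eta)}\le\kappa^2\Psi_p^2(\eta).
$$

Take $g_1=h\mathbf 1_{E_\eta}$ and $g_2=h\mathbf 1_{(0,t)\setminus E_\eta}$. Then $\|g_1\|_1\le\kappa\Psi_p(\eta)$. Since $h=\mu/\ell$ and $1/N\le\eta$, also $N^{-1/2}\|g_2\|_2\le\kappa\Psi_p(\eta)$. Lemmas 1 and 2 now give

$$
\mathbb E|\hat\mu(t)-\mu(t)|\le7\kappa\Psi_p(\eta)+8\eta h(t).
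$$

As $\kappa q(t)\le L^2$, the result follows from (9) and (11). □

**Proof of Theorem 1(a)** Let $M_0=\lim_{x\downarrow0}\omega(x)/x\in(0,\infty]$. If $M_0\le1$, we may replace $\omega$ by the larger modulus $3x/2$, whose rate is of order $n^{-1/2}\le\rho_n(\omega)$. So assume $M_0>1$. Then $\omega(x)\ge x$ near zero, and hence $m(x)\ge cx$ on bounded intervals. This gives the second condition in (10) for $p=m$.

We next verify the first condition. Concavity gives $\omega(v)\ge\omega(1)v$, and monotonicity gives $1/\omega(v)\le1/\omega(x)$ for $v\ge x$. These bounds yield, respectively,

$$
m(2x)\le Cm(x),\qquad m(\omega(x))\le e\,m(x).
\tag{12}
$$

If $\ell(s)\ge\ell(t)/2$, the condition follows from (12) and $\mu(s)\le\mu(t)$. Otherwise, put $y=\ell(s)$ and $z=t-s$. By (6), $\ell(t)\le2\omega(z)$, so $m(\ell(t))\le Cm(z)$. It is thus enough to show that $\mu(s)/\mu(t)\le Cm(y)/m(z)$. This is clear when $y\ge z$. When $y<z$, (5) and (6) give

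$$
\log\frac{\mu(t)}{\mu(s)}\ge\int_y^z\frac{dv}{y+\omega(v)}
\ge\int_y^z\Big\{\frac1{\omega(v)}-\frac y{\omega(1)^2v^2}\Big\}dv
\ge\log\frac{m(z)}{m(y)}-\frac1{\omega(1)^2}.
$$

Lemma 3 therefore applies. Since $\eta\le Cm(\eta)\le C\Psi_m(\eta)$, it remains to prove that $\Psi_m(\eta)\le C\rho_n(\omega)$.

If $M_0<\infty$, then $1/n\le\eta\le3M_0/n$, and the claim holds because $\Psi_m^2(x)/x$ is nonincreasing. If $M_0=\infty$, then $\omega(x)\ge3x$ near zero, so $m(vx)\le Cv^{1/3}m(x)$ for all $x>0$ and $v\ge1$. Using (12) and (4),

$$
\Psi_m(\eta)\le Cm(\eta)\le Cm(1/n)\le C\rho_n(\omega).\qquad\square
$$

The lower bounds use Le Cam's two-point method (see Donoho and Liu 1991; Tsybakov 2009, Chap. 2). Write $H^2(F_0,F_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. If $F_0,F_1\in\mathcal G$ have shape functions $R_0,R_1$ and $nH^2(F_0,F_1)\le1/4$, then the two laws of the sample are within total variation distance $1/2$. Consequently,

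$$
\mathcal E_n(\mathcal G,u)\ge|R_0(u)-R_1(u)|/4.
\tag{13}
$$

We specify distributions through $q$. Multiplying $q$ by a constant does not change $R$.

**Lemma 4** *Let $q_0$ be positive, integrable and locally absolutely continuous on $(0,1]$, and let $w$ be positive and continuous on $(0,1]$. Put $Q_0(t)=\int_0^tq_0$ and $W(t)=Q_0(t)^{-1}\int_0^tq_0w$. Suppose that*

$$
|tq_0'(t)|\le Lq_0(t),\qquad Q_0(t)\le Ltq_0(t),\qquad\max\{W(t),W(1)\}\le Lw(t),
$$

*and that $\{w>1\}=(0,s)$ for some $s\in[0,1)$. Then the laws with quantile functions $Q_0$ and $Q_1=Q_0(1+W)/\{1+W(1)\}$ satisfy*

$$
H^2\le C\int_0^1\min(1,w)^2,
$$

*where $C$ depends only on $L$. Moreover, $Q_1'$ is proportional to $q_0(1+w)$.*

**Proof** The two laws have the same support. With $U=Q_0^{-1}\circ Q_1$,

$$
H^2=\int_0^1(\sqrt{U'}-1)^2,\qquad U'(t)=\frac{q_0(t)\{1+w(t)\}}{q_0(U(t))\{1+W(1)\}}.
$$

The third hypothesis gives $|\log\{Q_0(U(t))/Q_0(t)\}|\le Lw(t)$. The second then gives $|\log\{U(t)/t\}|\le L^2w(t)$, and the first gives $|\log U'(t)|\le(1+L+L^3)w(t)$. So the integrand is at most $Cw^2$ where $w\le1$. If $s>0$, then $w(s)=1$, and the integral over $(0,s)$ is at most $s+U(s)\le(1+e^{L^2})s$. □

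**Proof of Theorem 1(b)** The Pareto laws with indices $\xi\ge1$ and $\xi'=\xi+n^{-1/2}$ satisfy

$$
H^2=2(\sqrt\xi-\sqrt{\xi'})^2/(\xi+\xi')\le1/(4n).
$$

For large fixed $\xi$, both belong to the class. By (2) and (13), the risk is at least $cn^{-1/2}$. This proves the claim if the nondecreasing sequence $n\rho_n^2(\omega)$ is bounded.

Assume from now on that $n\rho_n^2(\omega)\to\infty$. Then $M_0\ge2$, since otherwise $m(x)\le x^{1/M_0}$ would make the sequence bounded. We may therefore fix $t_0\in(0,1)$ with $\omega'\ge1$ on $(0,t_0)$.

*The first distribution.* For $n>1/t_0$, define

$$
\ell_0(t)=\begin{cases}n\omega(1/n)\,t,&t\le1/n,\\ \omega(\min(t,t_0)),&t>1/n,\end{cases}
\qquad\mu_0(t)=\exp\Big(-\int_t^1\frac1{\ell_0}\Big),\qquad q_0=\frac1{h_0}=\frac{\ell_0}{\mu_0}.
$$

Then $\mu_0(0+)=0$ and $\mu_0'=h_0$, in agreement with (5). The function $\ell_0$ is concave and $\ell_0\le\omega$. Also, $\mu_0\ge e^{-1/\omega(t_0)}m$ on $[1/n,1]$. On any interval $[t,1]$ with $t>0$, these functions do not depend on $n$ once $n>1/t$.

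We have $tq_0'/q_0=t(\ell_0'-1)/\ell_0$. This lies in $[0,1]$ on $(0,t_0)$ and in $[-1/\omega(t_0),0]$ on $(t_0,1)$. Consequently,

$$
q_0\le C,\qquad q_0\ge c\ \text{ on }[t_0,1],\qquad ctq_0(t)\le Q_0(t)\le Ctq_0(t).
\tag{14}
$$

*The second distribution.* Let $q_1=q_0+\varepsilon$, with associated functions $\mu_1$ and $\ell_1$, and put

$$
G_1=\mu_0(1)-\mu_1(1)=\int_0^1\frac{\varepsilon h_0^2}{1+\varepsilon h_0},\qquad G_2=n\int_0^1\min(1,\varepsilon h_0)^2.
$$

Both quantities increase continuously from zero with $\varepsilon$, and $G_1\to1$ as $\varepsilon\to\infty$. Choose $\varepsilon$ so that $\max(G_1,G_2)=\gamma$, where $\gamma\in(0,1)$ is a small constant. Since $h_0\ge c$, we have $\varepsilon\le Cn^{-1/2}$.

Let $w=\varepsilon h_0$, so that $W(t)=\varepsilon t/Q_0(t)$. By (14) and the monotonicity of $q_0$ on $(0,t_0)$, Lemma 4 applies for large $n$, with $L$ independent of $n$ and $\gamma$. After rescaling the second law, $nH^2\le C\gamma\le1/4$ if $\gamma$ is small.

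*Membership in the class.* Differentiation gives

$$
\ell_1'=1+\mu_1q_0'=1+(\mu_1/\mu_0)(\ell_0'-1).
$$

Thus $1\le\ell_1'\le\ell_0'$ on $(0,t_0)$, and $0\le\ell_1'\le G_1/\mu_0(t_0)$ on $(t_0,1)$. Let

$$
\sigma=\min\Big\{1,\frac{\omega(1)-\omega(t_0)}{1-t_0}\Big\},
$$

and require $\gamma\le\sigma\mu_0(t_0)$. Both $\ell_0'$ and $\ell_1'$ then lie between zero and the nonincreasing function $\phi=\ell_0'\mathbf 1_{(0,t_0)}+\sigma\mathbf 1_{[t_0,1)}$. By the concavity of $\omega$, for $s<t$ and $i=0,1$,

$$
0\le\ell_i(t)-\ell_i(s)\le\int_0^{t-s}\phi\le\omega(t-s).
$$

So both laws belong to $\mathcal F(\omega)$.

*Separation.* We claim that $G_1\ge c\rho_n(\omega)$. If $G_1=\gamma$, this follows from (4). Otherwise $G_2=\gamma$, and we truncate $h_0$ as in interpolation between $L^1$ and $L^2$ (Holmstedt 1970). Put $g_2=\min(h_0,1/\varepsilon)$ and $g_1=h_0-g_2$. Since $2G_1\ge\int h_0\min(1,\varepsilon h_0)$ and $\varepsilon\|g_2\|_2=(\gamma/n)^{1/2}$,

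$$
\|g_1\|_1\le2G_1,\qquad(\gamma/n)^{1/2}\|g_2\|_2=\varepsilon\|g_2\|_2^2\le2G_1.
$$

Hardy's inequality states that the $L^2$ norm of $t^{-1}\int_0^tg_2$ is at most $2\|g_2\|_2$. Therefore

$$
c\{\rho_n^2(\omega)-1/n\}^{1/2}\le\Big\{\frac1n\int_{1/n}^1\frac{\mu_0^2(t)}{t^2}dt\Big\}^{1/2}
\le\|g_1\|_1+2n^{-1/2}\|g_2\|_2\le CG_1,
$$

which proves the claim.

Finally, let $t=1-u$. We have $\ell_0-\ell_1=q_0(\mu_0-\mu_1)-\varepsilon\mu_1$ and $\mu_1\le\mu_0\le1$. On $[t/2,t]$,

$$
\mu_0-\mu_1\ge G_1-\varepsilon\int_{t/2}^1h_0^2\ge G_1-C\varepsilon.
$$

Hence $R_0(u)-R_1(u)\ge cG_1-C\varepsilon$. As $\varepsilon=o(\rho_n(\omega))$, (13) completes the proof. □

**Proof of Theorem 2** We may assume $1<M<2$. The hypothesis reads $\ell'\le M+A\ell$. Gronwall's inequality and $\liminf_{s\downarrow0}\ell(s)=0$ give $\ell\le Me^A$. Thus (6) holds with $\omega(x)=M_1x$, where $M_1=M+AMe^A$. In particular, $\ell$ has no zero in $(0,1)$, since $1/\ell$ is locally integrable there.

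Now $\{\log(\mu^M/\ell)\}'=(M-\ell')/\ell\ge-A$. Hence (10) holds with $p(x)=\min(x,M_1)^{1/M}$ and $L=\max(e^A,M_1)$. Since $M<2$, the integral $\int_0^\infty p^2(v)v^{-2}dv$ is finite, and $\Psi_p^2(\eta)\le C\eta\le C/n$. Lemma 3 gives the result. □

**Remark 2** In the setting of Remark 1, the event $T_{k(1-u_1)}<1-u_0$ has probability tending to one, whatever $F$ is. On this event, (11) holds for the supremum over $[u_1,1]$, with the integral restricted to $(0,1-u_0)$. All subsequent bounds in the proofs of Theorems 1(a) and 2 use $\ell$ only on that interval. This proves the localized statements.

**Proof of Theorem 3** For $1<\beta\le2$, the inequality $\ell\le\omega$ shows that $\mathcal H(\beta,M)=\mathcal F(\omega)$ with $\omega(x)=Mx^{\beta-1}$. For $\beta\le1$, the ball contains $\mathcal H(3/2,M)$ and its minimax risk is at most $M$. Theorem 1 thus covers $\beta\le2$.

For $\beta>2$, the ball is contained in $\mathcal H(2,M)$, which gives the upper bounds for $M\le2$. The Pareto pair used above gives the lower bound for $M<2$. Two bounds remain, both with $\beta>2$. Put

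$$
\alpha=\beta-2,\qquad a=1/M,\qquad\tau=n^{-1/(2\alpha+1)},
$$

so that $n^{-1/2}=\tau^{\alpha+1/2}$ and the rate claimed for $M>2$ is $\tau^{\alpha+a}$.

*Lower bound for $M\ge2$.* Let $q_0(t)=Mt^{1-a}$, for which $\ell_0(t)=Mt$. With a small constant $\gamma>0$, define

$$
\psi(y)=(1+y)^{a-1},\quad J_n=\int_0^{1/\tau}\psi^2,\quad\delta=\gamma\tau^\alpha J_n^{-1/2},\quad w(t)=\delta\psi(t/\tau),
$$

and let $q_1=q_0(1+w)$. Here $J_n\asymp1$ if $M>2$, and $J_n\asymp\log n$ if $M=2$.

The function $w\le1$ decreases, while $q_0w$ increases. Hence $W(t)\le2w(t)$ and $W(1)\le2w(t)$. Lemma 4 gives $nH^2\le Cn\delta^2\tau J_n=C\gamma^2$, which is at most $1/4$ for small $\gamma$.

From $\ell_1(t)=t\int_0^1q_1(t)/q_1(vt)\,dv$ we obtain

$$
\ell_0(t)-\ell_1(t)=\delta\tau\,\Phi(t/\tau),\qquad
\Phi(y)=y\int_0^1v^{a-1}\frac{\psi(vy)-\psi(y)}{1+\delta\psi(vy)}\,dv\ge0.
\tag{15}
$$

Since $\ell_1'=1+\ell_1q_1'/q_1$ and $0\le q_1'/q_1\le(1-a)/t$, we have $1\le\ell_1'\le M$. So $R_1$ and its first two derivatives are bounded by $M$.

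For $0<v\le1$, the $j$th derivative of $y\mapsto\psi(vy)$ is bounded by $C_jv^j(1+vy)^{-j}\le C_j(1+y)^{-j}$. By the quotient rule, a bound of the last form also holds for the fraction in (15), uniformly in $v$ and $\delta\le1$. Thus each $\Phi^{(j)}$, $j\ge1$, is bounded uniformly in $\delta$, and

$$
\|(R_1-R_0)^{(j)}\|_\infty\le C\delta\tau^{2-j},\qquad2\le j\le r+1.
$$

The derivatives of $R_1$ of orders $3,\dots,r$ are therefore bounded by $C\gamma$. Since $R_0^{(r)}$ is constant,

$$
|R_1^{(r)}(v)-R_1^{(r)}(v')|\le C\delta\tau^{2-r}\min(1,|v-v'|/\tau)\le C\gamma|v-v'|^{\beta-r}.
$$

For small $\gamma$, both laws belong to $\mathcal H(\beta,M)$.

For $t\ge(1-u)/2$ and large $n$, (15) gives

$$
\ell_0(t)-\ell_1(t)\ge\frac{\delta t}2\Big\{(\tau/t)^a\int_0^{t/\tau}y^{a-1}\psi(y)\,dy-M\psi(t/\tau)\Big\}\ge c\delta\tau^aJ_n,
$$

because $y^{a-1}\ge\psi(y)$ and $\tau^{1-a}=o(\tau^aJ_n)$. Hence $R_0(u)-R_1(u)\ge c\tau^{\alpha+a}J_n^{1/2}$. By (13), this is the required lower bound for both $M=2$ and $M>2$.

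*Upper bound for $M>2$.* We proceed in four steps, taking $n$ large.

*Step 1: small values of $\ell'(0)$.* As in the proof of Theorem 2, $\ell(0)=0$ and $0<\ell(t)\le Mt$ on $(0,1)$. By (5),

$$
\mu(s)/\mu(t)\le(s/t)^a,\qquad s<t.
\tag{16}
$$

Fix $t_0\in(0,1)$ with $Mt_0^{\min(\alpha,1)}\le0.1$. Then $\ell'$ oscillates by at most $0.1$ on intervals of length $t_0$. If $t\ge t_0$ and $\ell'(t)>1$, it follows that $\ell(t)\ge0.9t_0$. With $A=2M/t_0$, we conclude that

$$
(\log q)'=(\ell'-1)/\ell\le A\quad\text{on }[t_0,1).
\tag{17}
$$

If $\ell'(0)\le1.7$, then $\ell'\le1.8+A\ell$ everywhere. By Theorem 2, the risk of $\hat R_n$ is at most $Cn^{-1/2}\le C\tau^{\alpha+a}$.

*Step 2: fitting the tail.* In this step and the next, suppose that $\ell'(0)\ge1.2$. Then $\ell(t)\ge t$ on $[0,t_0]$, and

$$
q(t)h(s)\le C(s/t)^{a-1},\qquad0<s<t<1.
\tag{18}
$$

For $t\le t_0$, this follows from (16) and $q(t)h(s)=\ell(t)\mu(s)/\{\ell(s)\mu(t)\}$. For $t>t_0$, use also $q(t)\le e^Aq(\max(s,t_0))$, which follows from (17).

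Consider

$$
\theta(t)=t(\log q)'(t)=\frac{\ell'(t)-1}{\int_0^1\ell'(vt)\,dv}.
$$

On $[0,t_0]$ the denominator is at least one, so $\theta$ has a uniformly bounded Hölder norm of order $\alpha$. It therefore differs from a polynomial of degree $r-2$ by $O(t^\alpha)$. Integrating $\theta(t)/t$, we find $\lambda\in\mathbb R^r$ such that

$$
\sup_{0<v\le1}|\log q(\tau v)-\lambda^\top\varphi(v)|\le C\tau^\alpha,\qquad\varphi(v)=(\log v,1,v,\dots,v^{r-2})^\top.
\tag{19}
$$

Fix disjoint intervals $[v_i,v_i']\subset[1/2,1]$ with $v_i<v_i'$, $1\le i\le r$. Define $\Gamma:\mathbb R^r\to\mathbb R^r$ by

$$
\Gamma_i(x)=\log\int_{v_i}^{v_i'}\exp\{x^\top\varphi(v)\}\,dv.
$$

By the mean value theorem for integrals, $\Gamma_i(x)-\Gamma_i(x')=(x-x')^\top\varphi(z_i)$ for some $z_i\in[v_i,v_i']$. By Rolle's theorem, a nontrivial linear combination of the coordinates of $\varphi$ has at most $r-1$ positive zeros. The matrix with rows $\varphi(z_i)^\top$ is therefore invertible, and compactness gives

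$$
|x-x'|\le C|\Gamma(x)-\Gamma(x')|.
$$

Thus $\Gamma$ is injective with closed range and nonsingular Jacobian. Its range is also open, so it is a bijection with Lipschitz inverse.

Let $\hat Q(t)=-V_{k(t)}$, and define $\hat\lambda$ by

$$
\Gamma_i(\hat\lambda)=\log\big[\{\hat Q(\tau v_i')-\hat Q(\tau v_i)\}/\tau\big],\qquad1\le i\le r.
$$

Let $\Xi$ be the maximum of $|T_{k(\tau v)}/(\tau v)-1|$ over $v\in\{1/4,1/2,1,v_1,v_1',\dots,v_r,v_r'\}$. Put $\epsilon_n=\Xi+\tau^\alpha$ and $\Omega=\{\Xi\le\zeta\}$, where $\zeta\in(0,1/2)$ is a sufficiently small constant. The moments of the beta law and the binomial Chernoff bound give

$$
\mathbb E\epsilon_n\le C(n\tau)^{-1/2}=C\tau^\alpha,\qquad P(\Omega^c)\le Ce^{-cn\tau}.
\tag{20}
$$

Since $\theta$ is bounded, $q$ is comparable to $q(\tau)$ on $[\tau/4,2\tau]$. On $\Omega$, each difference $\hat Q(\tau v_i')-\hat Q(\tau v_i)$ therefore has relative error at most $C\Xi$. Together with (19), this gives $|\hat\lambda-\lambda|\le C\epsilon_n$.

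For $t\le\tau$, put

$$
\check q(t)=\exp\{\hat\lambda^\top\varphi(t/\tau)\},\qquad\check\mu(t)=\int_0^t1/\check q,\qquad\check\ell=\check q\check\mu,\qquad\chi=\log(\check q/q).
$$

On $\Omega$, we have $|\chi(\tau)|\le C\epsilon_n$ and $|\chi(t)-\chi(ty)|\le C\epsilon_n(1+|\log y|)$ for $0<y\le1$. For small $\zeta$ and large $n$, the factor $C\epsilon_n$ is at most $a/2$. Then (18) yields

$$
\begin{aligned}
|\check\ell(t)-\ell(t)|&\le t\int_0^1q(t)h(ty)\,|e^{\chi(t)-\chi(ty)}-1|\,dy\\
&\le Ct\epsilon_n\int_0^1y^{a/2-1}(1+|\log y|)\,dy\le Ct\epsilon_n.
\end{aligned}
\tag{21}
$$

As $\ell(\tau)\ge\tau$, it follows that $\check\mu(\tau)/\mu(\tau)=1+O(\epsilon_n)$. Write $k_0=k(\tau)$. Since $(\log\mu)'(t)\le1/t$ on $(0,t_0]$, we also have $\mu(T_{k_0})/\mu(\tau)=1+O(\Xi)$. By (16), on $\Omega$ and for $t\ge T_{k_0}$,

$$
q(t)|\check\mu(\tau)-\mu(T_{k_0})|\le C\epsilon_n\ell(t)(T_{k_0}/t)^a\le C\epsilon_n\tau^a.
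\tag{22}
$$

*Step 3: the spliced estimator.* Define $\check R_n(1-t)=\int_0^t\check\ell$ for $t\le\tau$, and

$$
\check R_n(1-t)=\int_0^\tau\check\ell+\check\mu(\tau)(V_{k_0}-V_{k(t)})+\sum_{j=k_0}^{k(t)-1}\hat a_j(V_{j+1}-V_{k(t)})
$$

for $t>\tau$. If $\check\mu(\tau)=\infty$, set $\check R_n=0$. Arguing as for (11), and using (21) and (22), we have on $\Omega$

$$
\begin{aligned}
\|\check R_n-R\|_\infty\le{}&C\epsilon_n\tau^a+2M\sup_t|T_{k(t)}-t|\\
&+\int_{T_{k_0}}^1q(t)\Big\{\Big|\sum_{I_j\subset(T_{k_0},t]}(\hat a_j-a_j)\Big|+B(\tau/2,t)\Big\}dt.
\end{aligned}
$$

The first two terms have expectation $O(\tau^{\alpha+a})$, by (9) and (20).

For the centred sum, apply Lemma 1 with $g_1=0$ and $g_2=h\mathbf 1_{(\tau/2,t]}$, taking the index set to be empty outside $\Omega$. By (18) and $a<1/2$, its contribution is at most $Cn^{-1/2}\tau^{a-1/2}=C\tau^{\alpha+a}$.

For the bias, Lemma 2 with $\eta=M/N$ gives

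$$
q(t)\,\mathbb EB(\tau/2,t)\le2q(t)\int_{\tau/2}^t\min\{1,\eta/\ell(s)\}h(s)\,ds+8\eta.
$$

On $s\le t_0$ we use $\ell(s)\ge s$ and (18), obtaining a contribution of at most $C\eta\tau^{a-1}\le C\tau^{2\alpha+a}$. On $s>t_0$, (18) gives

$$
\min\{1,\eta/\ell(s)\}\le\{\eta h(s)/\mu(s)\}^{1/2}\le C[\eta/\{q(t)\mu(s)\}]^{1/2}.
$$

This part contributes at most $C\{\eta q(t)\}^{1/2}\int_0^t\mu^{-1/2}h=2C\{\eta\ell(t)\}^{1/2}\le Cn^{-1/2}$. Altogether,

$$
\mathbb E\big(\|\check R_n-R\|_\infty\mathbf 1_\Omega\big)\le C\tau^{\alpha+a}.
$$

*Step 4: choosing between the two estimators.* Use $\check R_n$ if

$$
\frac{\hat Q(\tau)-\hat Q(\tau/2)}{\hat Q(\tau/2)-\hat Q(\tau/4)}>2^{1.3},
\tag{23}
$$

and $\hat R_n$ otherwise. Truncate the result to $[0,M]$, so that the contribution of $\Omega^c$ is negligible by (20). If $1.2\le\ell'(0)\le1.7$, both estimators have the required risk on $\Omega$.

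On $(0,t_0]$ we have $|\ell(t)/t-\ell'(t)|\le0.1$. If $\ell'(0)<1.2$, this gives $\theta\le0.3/1.2=1/4$, so $q(t)t^{-1/4}$ is nonincreasing there. If $\ell'(0)>1.7$, it gives $\theta\ge0.6/1.7>1/3$, so $q(t)t^{-1/3}$ is nondecreasing there.

Let $(x,y,z)=(T_{k(\tau/4)},T_{k(\tau/2)},T_{k(\tau)})$. On $\Omega$, the ratio in (23) is at most $(z^{5/4}-y^{5/4})/(y^{5/4}-x^{5/4})$ in the first case. In the second, it is at least the same expression with exponent $4/3$. As $\zeta\downarrow0$, these bounds tend to $2^{5/4}$ and $2^{4/3}$, uniformly on $\Omega$. For small $\zeta$, the rule therefore selects $\hat R_n$ in the first case and $\check R_n$ in the second. This completes the proof. □

**Proof of Corollary 2** The function $q$ is nonincreasing. Hence $\ell(t)\le t$, so that Assumption 1 holds, and

$$
\ell(t)-\ell(s)\le q(t)\int_s^th\le t-s,\qquad s<t.
$$

Apply Theorem 1(a) with $\omega(x)=x$. □

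**Proof of Proposition 1** We bound $K$ by its supremum in the difference $R_n(u)-R_n(v)$, and keep only the diagonal term of the largest observation in $R_n(v)$. This gives

$$
0\le R_n(u)-R_n(v)\le\frac{\{F_n^{-1}(v)-F_n^{-1}(u)\}\sup K}{\hat b},\qquad
R_n(v)\ge\frac{\{\max_iX_i-F_n^{-1}(v)\}K(0)}{n^2\hat b}.
$$

The bandwidth cancels in the ratio. The empirical quantiles are bounded in probability, while $n^{-2}\max_iX_i\to\infty$ in probability because $\xi>2$. So $R_n(u)/R_n(v)\to1$ in probability. By (2), the true ratio exceeds one, and each class contains the Pareto laws with large $\xi$. □

**Proof of Corollary 3** The coverage in (a) follows from Markov's inequality. So do the error bounds in (b), for the test that rejects when the two estimates differ by at least $\Lambda\rho_n(\omega)/2$ in the supremum norm.

For the converse statements, take the pair $F_0,F_1$ from the proof of Theorem 1(b). Under $F_0$, a band with the stated coverage contains both $R_0(u)$ and $R_1(u)$ with probability at least $1/2-2\alpha$. This proves (a). For (b), the laws of the two samples under $(F_0,F_0)$ and $(F_0,F_1)$ are within total variation distance $1/2$. The first pair satisfies the null hypothesis, and the second satisfies the alternative when $\Lambda$ is small. □
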